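# Beyond Root-$n$: Exact Efficiency Bounds for Time-Varying Treatment Effects under Carryover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health (mHealth) studies follow $n$ subjects over $T$ decision times, and $T$ is often much larger than $n$. Under the cumulative marginal mean model, each time has its own treatment effect, which carries over to later outcomes at a geometric rate $\gamma$. Existing methods estimate these effects at the rate $n^{-1/2}$. We determine how accurately they can be estimated. The minimax rate is $(nm)^{-1/2}$, where $m\asymp\min\{n,T,(1-\gamma)^{-1}\}$. Persistent carryover therefore allows the rate $1/n$, and no design or length of follow-up improves on it. With a sufficiently accurate prognostic model, the minimax rate is attained from observational data without knowing $\gamma$ or the propensity scores. For micro-randomized trials we find the exact efficiency bound and show that a joint least squares estimator attains it with a normal limit. The bound solves a nonlinear fixed-point equation and can exceed the inverse Fisher information by an arbitrarily large factor. It follows from a comparison theorem that holds for arbitrary carryover patterns. We also find the exact long-run minimax risk over all designs, including adaptive ones. When effects are permanent, independent randomization has twice the optimal variance.

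## 1 Introduction

Smartphones and wearable sensors make it cheap to measure a participant one more time, while recruiting another participant remains expensive. Many mHealth studies are therefore long and narrow. The HeartSteps trial, for example, analyzed 37 participants at up to 210 decision times (Klasnja et al., 2019). Investigators want to know how the effect of an intervention changes over time and across patients. Yet only $n$ treatment decisions are made at any one time, which suggests that a time-specific effect cannot be estimated more accurately than $n^{-1/2}$.

Carryover changes this calculation. If today's treatment also affects later outcomes, then each of those outcomes measures today's effect again. However, each also contains the unknown effects of all the treatments given in between. This raises a basic question: how far can follow-up substitute for subjects?

Several literatures address related problems. Boruvka et al. (2018) estimate moderated proximal and lagged effects. Lewis and Syrgkanis (2021) extend double machine learning (DML; Chernozhukov et al., 2018) to dynamic effects. Lin and Ding (2025) study regression estimators of time-averaged lagged effects for a single subject. Optimal designs under carryover are derived by Basse et al. (2023) for pulse designs, by Xiong et al. (2024) for staggered rollouts, and by Guo and Liang (2026) for a fixed number of time-invariant lag coefficients. The closest work is Guo et al. (2025). They introduce the cumulative marginal mean (CUMM) model, in which each time has its own effect and all effects decay geometrically. Their sequential DML estimator uses only the outcomes up to time $t$ to estimate the effect at time $t$, and its rate is $n^{-1/2}$. They note that it may be inefficient. To our knowledge, no efficiency bound or minimax rate is available for this problem when $T$ is comparable to or larger than $n$.

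In this paper we obtain both. Consider the simplest case, with no effect modifiers, error variance $\sigma^2$ and randomization probability $p$. Away from the two ends of the study, the best attainable asymptotic variance for a single time-specific effect is

$$
\frac{\sigma^2}{p(1-p)}\cdot\frac{1+\gamma^2+\sqrt{4\gamma^2+n^2(1-\gamma^2)^2}}{n^2-1},\tag{1}
$$

uniformly in $\gamma\in(0,1]$. For fixed $\gamma<1$, the second factor is asymptotic to the classical value $(1-\gamma^2)/n$. For $\gamma=1$ it is asymptotic to $4/n^2$, although the Fisher information is of order $nT$. We extend (1) to heterogeneous effects, find the optimal design, and attain the optimal rate from observational data with unknown $\gamma$.

The analysis draws on random matrix theory. Quasi-differencing the outcomes (Koyck, 1954) turns the model into $T$ seemingly unrelated regressions (Zellner, 1962) with a badly conditioned error covariance. Fixed-point equations of the kind we use describe interference in wireless systems (Tse and Hanly, 1999; Hachem et al., 2015). Regularized inverses of very general random matrices are treated by Bandeira et al. (2023) and Brailovskaya and van Handel (2024), and we use one theorem from the latter paper. The new technical step is a rescaling and comparison argument that controls the unregularized inverse with no bound on its condition number.

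Section 2 states the model, and Section 3 defines the estimator and the fixed-point map. Section 4 gives the main results, Section 5 evaluates them numerically, and Section 6 discusses their limits. Proofs are in the Supplementary Materials.

## 2 Model

Subject $i=1,\dots,n$ receives treatment $A_{it}\in\{0,1\}$ at times $t=1,\dots,T$ and has outcomes $Y_{it}$ at times $t=0,\dots,T$. Let $Z_i$ denote baseline covariates, $X_{it}\in\mathbb R^d$ the effect modifiers, and $U_{it}$ the prognostic variables. The first coordinates of $Z_i$ and $X_{it}$ equal one, and $d$ is fixed. The potential outcomes are

$$
Y_{it}(\bar a_t)=g_i+g_i'\gamma^t+\sum_{k=1}^t a_k\gamma^{t-k}\beta_k^\top X_{ik}+\theta_t^\top Z_i+\mu_t(U_{it})+\sigma\varepsilon_{it}.\tag{2}
$$

Here $g_i$ is the baseline mean, $g_i'$ is any carryover present at enrollment, $\theta_t$ is a time effect, and $\mu_t$ is a prognostic function. The parameters $g_i,g_i',\theta_t$ and the target $\beta=(\beta_1^\top,\dots,\beta_T^\top)^\top$ are unrestricted. In particular, $\beta_t$ need not be smooth in $t$.

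**Condition 1.**

(a) *Consistency:* $Y_{it}=Y_{it}(\bar A_{it})$.

(b) *Errors:* Given all covariates, the $\varepsilon_{it}$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

(c) *Assignment:* Given all covariates, the $A_{it}$ are independent Bernoulli$(\pi_{it})$ variables, independent of the errors, with $p_a\le\pi_{it}\le1-p_a$ for some $p_a>0$.

(d) *Bounded modifiers:* $|X_{it}|\le C$.

Model (2) has the structural form used in the simulations of Guo et al. (2025), with additional linear nuisance terms. It assumes more than their marginal mean model, because the error covariance is specified and the covariates do not respond to treatment. The covariates may have any serial dependence.

Define the *effective memory*

$$
m=m(\gamma)=\min\{n,\ T,\ \lfloor(1-\gamma)^{-1}\rfloor\},
$$

and let $\mathcal T_\ell=\{t:\ell\le t\le T-\ell\}$. All limits are taken as $n\to\infty$ unless stated otherwise, and $T$ and $\gamma$ may vary with $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $c,C>0$ never depend on $n$, $T$ or $\gamma$.

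## 3 Estimation and Inference

We estimate all the effects jointly. It costs nothing to describe the estimator for a more general model. Stack the observed outcomes, of which there are at most $n(T+1)$, as

$$
Y=L\,(A_{it}X_{it}^\top\beta_t)_{i,t}+\nu+\mu+\sigma\Omega^{1/2}\varepsilon,\qquad \nu\in\mathcal N.\tag{3}
$$

The carryover matrix $L$, the covariance $\Omega\succ0$ and the linear nuisance space $\mathcal N$ are arbitrary but known, and they may depend on the covariates. Model (2) is the case of geometric $L$ and $\Omega=I$. Model (3) also allows other decay patterns, spillover between subjects, serial correlation and fixed patterns of missing outcomes.

*Step 1.* Obtain a machine learning estimate $\hat\mu$, and write $\Delta=\mu-\hat\mu$ for the vector of its errors.

*Step 2.* Let $P$ be the projection onto the orthogonal complement of $\Omega^{-1/2}\mathcal N$, and define $\mathsf X$ by $\mathsf X\beta=P\Omega^{-1/2}L(A_{it}X_{it}^\top\beta_t)_{i,t}$. Let $\hat\beta$ be the least squares coefficient of $\Omega^{-1/2}(Y-\hat\mu)$ on $\mathsf X$.

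Put $G=\mathsf X^\top\mathsf X$ and

$$
V(a)=\min\{|w|^2:\mathsf X^\top w=a\},
$$

with $\min\emptyset=\infty$. If $G$ is invertible, then $V(a)=a^\top G^{-1}a$. When $\Delta=0$, the variance of $a^\top\hat\beta$ given the treatments is $\sigma^2V(a)$. The following classical fact shows that $V(a)$ also limits every other estimator, whether biased or not.

**Proposition 1.** *Assume Condition 1 with Gaussian errors and known $\mu$. For every estimator $\tilde\psi$ and every $x>0$,*

$$
\sup_{\beta,\nu}\Pr\{|\tilde\psi-a^\top\beta|>x\}\ \ge\ E\big[2\Phi\{-x/(\sigma\sqrt{V(a)})\}\big].
$$

It remains to evaluate $V(a)$. Classical theory replaces $G$ by $EG$, which is the Fisher information when $\sigma=1$. In a long study this replacement can fail, and we now define its substitute.

Until the end of Theorem 2 we condition on the covariates. We also assume there that $\mathcal N$ contains $L(\pi_{it}X_{it}^\top\beta_t)_{i,t}$ for every $\beta$. This amounts to centering the treatments. It can be arranged by enlarging $\mathcal N$ when the propensities are known, and it is automatic under Condition 2 below. Let $v_{it}=\pi_{it}(1-\pi_{it})$, and let $u_{it}$ be column $(i,t)$ of $P\Omega^{-1/2}L$. Then

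$$
\mathsf X=\sum_{i,t}\zeta_{it}u_{it}z_{it}^\top,\qquad \zeta_{it}=\frac{A_{it}-\pi_{it}}{\sqrt{v_{it}}},\qquad z_{it}=e_t\otimes\sqrt{v_{it}}\,X_{it}.
$$

For a block-diagonal matrix $\mathcal I=\mathrm{diag}(\mathcal I_1,\dots,\mathcal I_T)\succ0$, define

$$
h_{it}=z_{it}^\top\mathcal I^{-1}z_{it},\qquad 
\Sigma=I+\sum_{i,t}h_{it}u_{it}u_{it}^\top,\qquad 
F(\mathcal I)=\sum_{i,t}(u_{it}^\top\Sigma^{-1}u_{it})\,z_{it}z_{it}^\top.\tag{4}
$$

To interpret (4), suppose that the effects are known with precision $\mathcal I$. Their errors carry over and act as extra noise, which inflates the outcome covariance from $I$ to $\Sigma$. Then $F(\mathcal I)$ is the information that remains. The map $F$ is increasing, and $F(\mathcal I)\preceq EG$. The influence of a single subject is measured by the leverage

$$
\delta(\mathcal I)=\max_t\Big\|\sum_i h_{it}\Sigma^{-1/2}u_{it}u_{it}^\top\Sigma^{-1/2}\Big\|,
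$$

which is $O(1/n)$ in our application.

## 4 Asymptotic Theory

The first theorem shows that the fixed points of $F$ determine the attainable information.

**Theorem 1.** *Assume model (3) and Condition 1. Fix $\epsilon\in(0,1)$ and $C_0<\infty$. Let $a$ and $\mathcal I$ be nonrandom, with $F(\mathcal I)\preceq C_0\mathcal I$ and $\delta(\mathcal I)\log^4(nT)\to0$. With probability tending to one:*

*(i) if $F(\mathcal I)\succeq(1+\epsilon)\mathcal I$, then $V(a)\le a^\top\mathcal I^{-1}a$ and $G\succeq\epsilon^2\mathcal I/16$;*

*(ii) if $F(\mathcal I)\preceq(1-\epsilon)\mathcal I$, then $V(a)\ge a^\top\mathcal I^{-1}a$.*

In particular, suppose that $\mathcal I_\pm$ solve $\mathcal I=(1\pm\epsilon)F(\mathcal I)$ and satisfy the leverage condition. Then $a^\top\mathcal I_+^{-1}a\le V(a)\le a^\top\mathcal I_-^{-1}a$ with probability tending to one. No other restriction is placed on $L$, $\Omega$ or $T/n$.

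We now solve the fixed-point equation for model (2) in a micro-randomized trial.

**Condition 2.** $X_{it}=Z_i$, $\ n^{-1}\sum_iZ_iZ_i^\top\succeq cI$, $\ \pi_{it}=p_t$, and $\log^4T=o(n)$.

Write $v_t=p_t(1-p_t)$ and consider the $d\times d$ equation

$$
J=\sum_{i=1}^n q(Z_i^\top J^{-1}Z_i)\,Z_iZ_i^\top,\qquad q(h)=\big[\{h+(1-\gamma)^2\}\{h+(1+\gamma)^2\}\big]^{-1/2}.\tag{5}
$$

**Proposition 2.** *Under Conditions 1 and 2, for all large $n$, equation (5) has a unique positive definite solution. Its eigenvalues are of order $n\min\{n,(1-\gamma)^{-1}\}$.*

**Theorem 2.** *Assume model (2) with known $\gamma$, and Conditions 1 and 2. Let $\ell\le T/4$ satisfy $\ell/m\to\infty$.*

*(i) For every nonrandom $a\ne0$ supported on the times in $\mathcal T_\ell$,*

$$
V(a)\Big/\sum_t a_t^\top(v_tJ)^{-1}a_t\ \overset{p}{\to}\ 1.
$$

*(ii) If $\Delta=0$, then for every sequence of times $t\in\mathcal T_\ell$,*

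$$
(v_tJ)^{1/2}(\hat\beta_t-\beta_t)\ \overset{d}{\to}\ N(0,\sigma^2I_d).
$$

*(iii) Let $\hat\mu$ depend on the data in any way, and let $b$ be the resulting change in $\hat\beta$ from the case $\Delta=0$. With probability tending to one, $\sum_{t\in\mathcal T_\ell}b_t^\top(v_tJ)b_t\le C|\Delta|^2$.*

By Proposition 1 and part (i), $\sigma^2(v_tJ)^{-1}$ is the efficiency bound for $\beta_t$. Part (ii) shows that it is attained. The two parts together justify Wald intervals based on the observed matrix $(G^{-1})_{tt}$. For $d=1$, equation (5) reads

$$
\{1+(1-\gamma)^2J\}\{1+(1+\gamma)^2J\}=n^2,
$$

which gives (1). Part (i) also covers the cumulative effect of treatment sustained over any stretch of $\mathcal T_\ell$.

**Remark 1.** Suppose that the root mean squared error of $\hat\mu$ over the pooled observations is $o_p(n^{-1/2})$. By part (iii), the limit in (ii) then holds at all but a vanishing fraction of times in $\mathcal T_\ell$. When $T\ge n$, the usual DML rate $o_p\{(nT)^{-1/4}\}$ in the pooled sample size is enough. Neither sample splitting nor a Donsker condition is needed.

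**Remark 2.** For $\gamma=1$, equation (5) becomes, up to a factor $1+O(n^{-2})$ in each term,

$$
J=\frac12\sum_i\frac{Z_iZ_i^\top}{(Z_i^\top J^{-1}Z_i)^{1/2}}.
$$

Up to scale, this is the equation defining the $\ell_1$ Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Thus the usual Gram matrix $\sum_iZ_iZ_i^\top$ no longer determines the precision of heterogeneous effects. For example, halving the size of a subgroup doubles the standard error of its effect.

The next theorem asks what the best possible experiment can achieve. A *design* is any rule that chooses the treatments at time $t$ from the data available before assignment and external randomization. It need not satisfy Condition 1(c).

**Theorem 3.** *Assume model (2) with $X_{it}=Z_i=1$, independent standard Gaussian errors, and known $\gamma$ and $\mu$. For all $n\ge2$ and $T\ge1$, every design and every estimator satisfy*

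$$
\sup_{\beta,g,g',\theta}\ \frac1T\sum_{t=1}^TE(\tilde\beta_t-\beta_t)^2\ \ge\ \frac{4\sigma^2}{n}\cdot\frac{1+\gamma^{2(n-1)}}{\sum_{j=0}^{n-2}\gamma^{2j}}.\tag{6}
$$

*Suppose that a Hadamard matrix of order $n\ge4$ exists, normalized so that its first column is constant. If treatments are assigned by cycling through its other $n-1$ columns, the risk of $\hat\beta$ converges to the right side of (6) as $T\to\infty$ with $n$ and $\gamma$ fixed.*

The optimal design repeats the design of Plackett and Burman (1946) over time. For $\gamma=1$ its risk is $8\sigma^2/\{n(n-1)\}$, while (1) gives about $16\sigma^2/n^2$ for fair coin flips. The proof also explains the $1/n$ limit. There are only $n-1$ contrasts between subjects, and each new unknown effect erases what has been learned about one of them. A contrast therefore survives for at most $n-1$ steps on average.

Finally, we allow time-varying modifiers, unknown propensities and unknown $\gamma$.

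**Condition 3.** Model (2) holds with $g_i'=0$ and $Z_i=1$. The subjects' covariate paths are i.i.d., $E(X_{it}X_{it}^\top)\succeq cI$, and $\pi_{it}$ is an unknown function of $t$ and of subject $i$'s covariates. Also $\log n\le T$ and $\log T=o(n)$. For a known $\varrho_n$, we have $|\Delta|^2\le nT\varrho_n^2$ with probability tending to one.

For $\lambda\in(0,1]$, fit the model to $Y-\hat\mu$ by least squares, using decay $\lambda$ together with subject and time effects. Let $\mathrm{RSS}(\lambda)$ be the residual sum of squares, and put $\tau=C_1T(\sigma^2+n\varrho_n^2)$. Among the $\lambda$ with $\mathrm{RSS}(\lambda)\le\inf\mathrm{RSS}+\tau$, let $\hat\gamma$ maximize $m(\lambda)$. Let $\check\beta$ be the corresponding fit. Choosing the longest memory compatible with the data is in the spirit of Lepski (1990).

**Theorem 4.** *Assume Conditions 1 and 3, and let $\mathcal L(\tilde\beta)=T^{-1}\sum_{t\in\mathcal T_{T/4}}|\tilde\beta_t-\beta_t|^2$.*

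*(i) If $C_1$ is a sufficiently large constant, then with probability tending to one, uniformly in $\beta$ and $\gamma$,*

$$
\mathcal L(\check\beta)\le\frac Cm\Big(\frac{\sigma^2}{n}+\varrho_n^2\Big).
$$

*(ii) With Gaussian errors, every estimator satisfies $\sup_\beta\Pr\{\mathcal L(\tilde\beta)\ge c\sigma^2/(nm)\}\to1$. This remains true for every design, for arbitrarily large $T$, and when all parameters other than $\beta$ are known.*

Hence $(nm)^{-1/2}$ is the minimax rate whenever $\varrho_n=O(n^{-1/2})$. No lower bound on the size of the effects is required, so $\gamma$ need not even be identifiable.

## 5 Numerical Illustration

The table evaluates the formulas for $n=40$, $d=1$, $p=1/2$ and a long study. It is not a simulation. Each entry is a variance divided by $4\sigma^2/n$, which is the asymptotic variance of sequential DML with known nuisance functions.

| $\gamma$ | 0.3 | 0.7 | 0.9 | 0.99 | 1 |
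|---|---|---|---|---|---|
| Sequential DML | 1 | 1 | 1 | 1 | 1 |
| Joint estimator, micro-randomized, from (1) | 0.938 | 0.549 | 0.241 | 0.103 | 0.100 |
| Joint estimator, optimal design, from (6) | 0.910 | 0.510 | 0.190 | 0.053 | 0.051 |
| Classical Fisher bound, $1-\gamma^2$ | 0.910 | 0.510 | 0.190 | 0.020 | 0 |

Moderate carryover nearly halves the variance. In the last two columns, no design attains the classical bound, and a sample size calculation based on it would be far too optimistic.

## 6 Discussion

We have shown that carryover lets follow-up substitute for subjects, up to about $n$ further observations per subject for each effect. Near and beyond that limit, the fixed point of (4) replaces the Fisher information.

The gain depends on the model. It requires the carryover pattern to be correct and the treatment effect to outlast the noise. If the errors contain a component of fixed variance that accumulates in the same way as the treatment, the rate returns to $n^{-1/2}$. The sequential estimator of Guo et al. (2025) does not rely on these features, and it remains the safer choice when they are in doubt.

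Three questions remain open. For unknown propensities or unknown $\gamma$ we obtain the optimal rate but not the exact constant. We treat $\Omega$ as known. We also exclude feedback from treatments to later covariates.

# Supplementary Materials

## Appendix A

This appendix contains the proofs. We abbreviate "with probability tending to one" as w.h.p.

**Proof of Proposition 1.** Give $\beta$ and the coordinates of $\nu$ independent $N(0,\Lambda)$ priors. The posterior of $a^\top\beta$ is normal. Its variance $\sigma^2V_\Lambda(a)$ does not depend on the outcomes and increases to $\sigma^2V(a)$ as $\Lambda\to\infty$. Among intervals of length $2x$, the centered one has the largest posterior mass. Average over the data and let $\Lambda\to\infty$. $\square$

**Proof of Proposition 2.** Let $\Psi(J)$ be the right side of (5), and let $m_0=\min\{n,(1-\gamma)^{-1}\}$. The map $\Psi$ is continuous and increasing. For $r\ge1$, the eigenvalues of $\Psi(rI)$ are of order $n\min\{\sqrt r,(1-\gamma)^{-1}\}$. For $r=\kappa nm_0$, this minimum lies between $m_0$ and $\sqrt\kappa\,m_0$. Hence $\Psi(rI)\succeq rI$ for a small constant $\kappa$, and $\Psi(rI)\preceq rI$ for a large one. Monotone iteration gives a solution between these two matrices.

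For uniqueness, note that $q(h/s)<sq(h)$ when $s>1$. Let $J$ and $J'$ be solutions, and let $s$ be minimal with $J'\preceq sJ$. If $s>1$, then $J'\preceq\Psi(sJ)\prec sJ$, a contradiction. So $J'\preceq J$, and the reverse inequality follows by symmetry. $\square$

**Proof of Theorem 1.** Write $\alpha=(i,t)$ and $\delta=\delta(\mathcal I)$, and put

$$
x_\alpha=h_\alpha^{-1/2}\mathcal I^{-1/2}z_\alpha,\qquad y_\alpha=h_\alpha^{1/2}\Sigma^{-1/2}u_\alpha,\qquad W=\Sigma^{-1/2}\mathsf X\mathcal I^{-1/2}=\sum_\alpha\zeta_\alpha y_\alpha x_\alpha^\top.
$$

Each $x_{it}$ is a unit vector supported on block $t$. With $\tilde F=\mathcal I^{-1/2}F(\mathcal I)\mathcal I^{-1/2}$,

$$
\sum_\alpha y_\alpha y_\alpha^\top=I-\Sigma^{-1},\qquad \sum_\alpha|y_\alpha|^2x_\alpha x_\alpha^\top=\tilde F\preceq C_0I,\qquad \sum_iy_{it}y_{it}^\top\preceq\delta I.\tag{S.1}
$$

Scale $a$ so that $b=\mathcal I^{-1/2}a$ is a unit vector. We must then compare

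$$
V=V(a)=\min\{w^\top\Sigma^{-1}w:W^\top w=b\}
$$

with one.

**Step 1: Smallest singular values.** Let $s=\epsilon/4$. We show that w.h.p.

$$
W^\top W\succeq s^2I\ \text{ in case (i)},\qquad \Sigma^{-1}+WW^\top\succeq s^2I\ \text{ in case (ii)}.\tag{S.2}
$$

We use the following case of the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, Section 2.3.2). Let $S=S_0+\sum_\alpha\zeta_\alpha S_\alpha$, where $S_0$ and the $S_\alpha$ are nonrandom symmetric $N\times N$ matrices and the $\zeta_\alpha$ are independent and standardized. Put

$$
\varsigma^2=\Big\|\sum_\alpha S_\alpha^2\Big\|,\qquad \upsilon^2=\|\mathrm{Cov}(\mathrm{vec}\,S)\|,\qquad r=\operatorname{ess\,sup}\max_\alpha\|\zeta_\alpha S_\alpha\|.
$$

Let $S_{\rm free}=S_0\otimes1+\sum_\alpha S_\alpha\otimes s_\alpha$, where $(s_\alpha)$ is a free semicircular family. With probability at least $1-2Ne^{-x}$, every eigenvalue of $S$ lies within

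$$
C\{(\upsilon\varsigma)^{1/2}\log^{3/4}N+\upsilon x^{1/2}+r^{1/3}\varsigma^{2/3}x^{2/3}+rx\}\tag{S.3}
$$

of the spectrum of $S_{\rm free}$, for a universal constant $C$.

Take $B=W$ in case (i) and $B=\binom{\Sigma^{-1/2}}{W^\top}$ in case (ii), and let

$$
S=\begin{pmatrix}I&B\\B^\top&-I\end{pmatrix}.
$$

By (S.1), $\varsigma\le C$ and $r\le C\sqrt\delta$. The Gram matrix of the $S_\alpha$ has entries $2(y_\alpha^\top y_{\alpha'})(x_\alpha^\top x_{\alpha'})$. It is block diagonal in $t$, and each block is the entrywise product of a correlation matrix and a positive semidefinite matrix of norm at most $2\delta$. Hence $\upsilon^2\le2\delta$. Since $N\le CnT$, the bound (S.3) tends to zero for $x=2\log(nT)$.

Realize $s_\alpha=l_\alpha+l_\alpha^*$, where the creation operators satisfy $l_\alpha^*l_{\alpha'}=1\{\alpha=\alpha'\}$. Write $B_{\rm free}=B_1+B_2$, where $B_2$ collects the terms containing the $l_\alpha^*$. By (S.1):

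- in case (i), $B_1^*B_1=\tilde F\otimes1\succeq1+\epsilon$ and $B_2B_2^*\preceq1$;
- in case (ii), $B_1^*B_1=1$ and $\|B_2\|^2=\|\tilde F\|\le1-\epsilon$.

In both cases the triangle inequality gives $B_{\rm free}^*B_{\rm free}\succeq\epsilon^2/9$. For $\lambda<1$, the Schur complement of the upper left block of $S_{\rm free}-\lambda$ is $-(1-\lambda^2+B_{\rm free}^*B_{\rm free})/(1-\lambda)$. So $S_{\rm free}$ has no spectrum in $(-\sqrt{1+\epsilon^2/9},\,1)$. Since $-\{1+\lambda_{\min}(B^\top B)\}^{1/2}$ is an eigenvalue of $S$, (S.2) follows.

Because $\Sigma\succeq I$, (S.2) gives the bound on $G$ in part (i). For later use, (S.2) also holds in case (ii) after deleting the columns of any one prescribed time, since then $B_1^*B_1\succeq1-\delta$.

**Step 2: Concentration of a regularized inverse.** Fix a small $\eta>0$. In Steps 2–4, constants may depend on $\eta$. Put $\Gamma=\Sigma^{-1}+\eta I$ and

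$$
H=\begin{pmatrix}\Gamma&-W\\W^\top&\eta I\end{pmatrix}=H_0+\sum_\alpha\zeta_\alpha K_\alpha,\qquad K_\alpha=x_\alpha y_\alpha^\top-y_\alpha x_\alpha^\top.
$$

Here $y_\alpha$ is embedded in the first block and $x_\alpha$ in the second. The symmetric part of $H$ is at least $\eta I$, so $R=H^{-1}$ satisfies $\|R\|\le1/\eta$. Its diagonal blocks

$$
R_{11}=(\Gamma+WW^\top/\eta)^{-1},\qquad R_{22}=(\eta I+W^\top\Gamma^{-1}W)^{-1}
$$

are positive definite.

Let $R^\alpha$ be $R$ with $A_\alpha$ flipped. The value of $R$ at $A_\alpha=1$ minus its value at $A_\alpha=0$ equals $-v_\alpha^{-1/2}R^\alpha K_\alpha R$. This identity holds for either value of $A_\alpha$. Therefore

$$
\|R^\alpha-R\|\le C|y_\alpha|\le C\sqrt\delta,\qquad E(\zeta_\alpha R)=-E(R^\alpha K_\alpha R).\tag{S.4}
$$

For nonrandom unit vectors $\xi,\xi'$, put $f=R^\top\xi$ and $g=R\xi'$. The Efron–Stein inequality and the identity $R^\alpha=R\pm v_\alpha^{-1/2}RK_\alpha R^\alpha$ give

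$$
\mathrm{Var}(\xi^\top R\xi')\le\sum_\alpha E(\xi^\top R^\alpha K_\alpha R\xi')^2\le C\,E\sum_\alpha\{(f^\top K_\alpha g)^2+|K_\alpha f|^2|K_\alpha g|^2\}.
$$

Summing first over $i$, (S.1) gives $\sum_\alpha(f^\top x_\alpha)^2(y_\alpha^\top g)^2\le\delta|f|^2|g|^2$, and the same holds with $f$ and $g$ exchanged. Also $|K_\alpha g|^2\le\delta|g|^2$ and $\sum_\alpha|K_\alpha f|^2\le C|f|^2$. Hence

$$
\mathrm{Var}(\xi^\top R\xi')\le C\delta.\tag{S.5}
$$

**Step 3: An approximate fixed-point equation.** This step is a Bernoulli version of the master equation of Haagerup and Thorbjørnsen (2005). Let $\bar R=ER$ and $D=\mathrm{diag}(D_1,D_2)$, where

$$
D_1=\Gamma+\sum_\alpha(x_\alpha^\top\bar Rx_\alpha)y_\alpha y_\alpha^\top,\qquad D_2=\eta I+\sum_\alpha(y_\alpha^\top\bar Ry_\alpha)x_\alpha x_\alpha^\top.
$$

Take expectations in $HR=I$ and use (S.4). This gives $I-D\bar R=E(QR)$, where $Q=H_0-\sum_\alpha K_\alpha R^\alpha K_\alpha-D$. For a nonrandom unit vector $\xi$,

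$$
Q^\top\xi=\sum_\alpha\big\{c_{1\alpha}(y_\alpha^\top\xi)y_\alpha+c_{2\alpha}|y_\alpha|^2(x_\alpha^\top\xi)x_\alpha-c_{3\alpha}(x_\alpha^\top\xi)y_\alpha-c_{4\alpha}(y_\alpha^\top\xi)x_\alpha\big\},
$$

where terms with $y_\alpha=0$ are omitted and

$$
c_{1\alpha}=x_\alpha^\top(R^\alpha-\bar R)x_\alpha,\quad c_{2\alpha}=\frac{y_\alpha^\top(R^\alpha-\bar R)y_\alpha}{|y_\alpha|^2},\quad c_{3\alpha}=y_\alpha^\top R^\alpha x_\alpha,\quad c_{4\alpha}=x_\alpha^\top R^\alpha y_\alpha.
$$

For any coefficients $k_\alpha$, (S.1) gives $|\sum k_\alpha y_\alpha|^2\le\sum k_\alpha^2$ and $\big|\sum k_\alpha|y_\alpha|x_\alpha\big|^2\le C_0\sum k_\alpha^2$. By (S.4) and (S.5), $Ec_{1\alpha}^2+Ec_{2\alpha}^2\le C\delta$. The first two sums therefore have expected squared norm at most $C\delta$.

For the other two sums, note that $x_{it}$ lies in a block of dimension $d$. Thus, for each $t$,

$$
\sum_ic_{3,it}^2\le2\sum_i(y_{it}^\top Rx_{it})^2+C\sum_i|y_{it}|^4\le2d\delta/\eta^2+CdC_0\delta\le C\delta,
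$$

and likewise for $c_4$. The third sum has squared norm at most $\sum_\alpha c_{3\alpha}^2(x_\alpha^\top\xi)^2\le C\delta$. By Cauchy–Schwarz within each block, the fourth has squared norm at most $\sum_t(\sum_ic_{4,it}^2)\sum_i(y_{it}^\top\xi)^2\le C\delta$.

Hence $\kappa:=\|I-D\bar R\|\le C\sqrt\delta\to0$. The eigenvalues of $D_j\bar R_{jj}$ lie in $[1-\kappa,1+\kappa]$, and so

$$
(1-\kappa)D_j^{-1}\preceq\bar R_{jj}\preceq(1+\kappa)D_j^{-1},\qquad j=1,2.\tag{S.6}
$$

**Step 4: Comparison.** In case (i), let $\lambda=\max\{1,\lambda_{\max}(\bar R_{22})\}$. By (S.1), $D_1\preceq(1+\eta)\lambda I$. Then (S.6) gives $D_2\succeq(1-\kappa)\tilde F/\{(1+\eta)\lambda\}$. A second use of (S.6) gives

$$
\lambda_{\max}(\bar R_{22})\le\frac{(1+\kappa)(1+\eta)}{(1-\kappa)(1+\epsilon)}\,\lambda.
$$

For $\eta<\epsilon$ the fraction is eventually below one, which forces $\lambda=1$.

In case (ii), let $\lambda=\min\{1,\lambda_{\min}(\bar R_{22})\}>0$. Then $D_1\succeq\lambda I$, and the same argument gives

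$$
\lambda_{\min}(\bar R_{22})\ge\frac{1-\kappa}{\eta+(1+\kappa)(1-\epsilon)}\,\lambda.
$$

Again this forces $\lambda=1$. By (S.5), $V_\eta=b^\top R_{22}b$ therefore satisfies

$$
V_\eta\le\frac{1+\eta}{1+\epsilon}+o_p(1)\ \text{ in case (i)},\qquad V_\eta\ge\frac1{1-\epsilon+\eta}-o_p(1)\ \text{ in case (ii)}.\tag{S.7}
$$

**Step 5: Removing the regularization.** We have

$$
V_\eta=\min_w\{w^\top\Gamma w+|b-W^\top w|^2/\eta\}.
$$

In case (i), the minimizer $w$ satisfies $w^\top\Sigma^{-1}w\le V_\eta$ and $|b-W^\top w|^2\le\eta V_\eta$. By (S.2), there is $w'$ with $W^\top(w+w')=b$ and $|w'|^2\le\eta V_\eta/s^2$. Hence $V\le(1+\sqrt\eta/s)^2V_\eta$.

In case (ii), suppose that $V<1$ and let $w$ attain it. By (S.2), $s^2|w|^2\le V+1<2$. Hence $V_\eta\le1+2\eta/s^2$.

Choose $\eta$ sufficiently small in terms of $\epsilon$. Then (S.7) gives $V\le1$ w.h.p. in case (i), and it rules out $V<1$ w.h.p. in case (ii). $\square$

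**Proof of Theorem 2.** By rescaling $\beta_t$, we may take $z_{it}=e_t\otimes Z_i$ and drop $v_t$. Put $h_i=Z_i^\top J^{-1}Z_i$. Since $T/m\to\infty$, Proposition 2 gives $h_i\asymp(nm)^{-1}$ and $q(h_i)\asymp m$. We apply Theorem 1 with $\mathcal I_t=s_tJ$ for scalars $s_t>0$, so that $h_{it}=h_i/s_t$. Write $F_t$ for block $t$ of $F(\mathcal I)$.

**Step 1: Reduction to one subject.** Call a sequence $f$ on $\mathbb Z$ *admissible* if it vanishes outside $\{1,\dots,T\}$ and $(1-\gamma)\sum_kf_k=0$. The range of $P$ consists of the arrays $w_{jk}=f_{jk}-\gamma f_{j,k+1}$ in which each $f_j$ is admissible and $\sum_jZ_jf_{jk}=0$ for all $k$. For such an array, $w^\top u_{jk}=f_{jk}$ and $w^\top\Sigma w=\sum_j\mathcal E_j(f_j)$, where

$$
\mathcal E_j(f)=\gamma|\nabla f|^2+(1-\gamma)^2|f|^2+\sum_{k=1}^Th_{jk}f_k^2,\qquad(\nabla f)_k=f_{k+1}-f_k.
$$

Hence, for $u=\sum_ib_iu_{it}$,

$$
u^\top\Sigma^{-1}u=\max\sum_j\{2b_jf_{jt}-\mathcal E_j(f_j)\},\tag{S.8}
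$$

where the maximum is over these arrays. Define

$$
q_{it}=\max_f\{2f_t-\mathcal E_i(f)\}=\max_{f\ne0}f_t^2/\mathcal E_i(f)
$$

over admissible $f$. Dropping the constraint across subjects in (S.8) gives $u^\top\Sigma^{-1}u\le\sum_ib_i^2q_{it}$.

For a lower bound, let $M$ be the $n\times n$ projection orthogonal to the columns of $(Z_1,\dots,Z_n)^\top$. Then $\sum_{j\ne i}M_{ji}^2\le1-M_{ii}\le C/n$. Also $\mathcal E_j\le C\mathcal E_i$ for all $i,j$, because the $h_i$ are comparable. Substitute $f_j=M_{ji}f$ in (S.8), where $f$ maximizes $2f_t-\mathcal E_i(f)$. Together with the upper bound, this gives

$$
(1-C/n)q_{it}\le u_{it}^\top\Sigma^{-1}u_{it}\le q_{it},\qquad \delta(\mathcal I)\le\max_{i,t}h_{it}q_{it}.\tag{S.9}
$$

The $q_{it}$ are comparable across $i$, so every eigenvalue of $\mathcal I_t^{-1}F_t$ is of order $nh_{1t}q_{1t}$. Consequently,

$$
\max_t\lambda_{\min}(\mathcal I_t^{-1}F_t)\le2\quad\Longrightarrow\quad F(\mathcal I)\preceq C\mathcal I\ \text{ and }\ \delta(\mathcal I)\le C/n.\tag{S.10}
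$$

By Condition 2, these are the side conditions of Theorem 1.

On all of $\mathbb Z$, let $\mathcal E(f)=\gamma|\nabla f|^2+\lambda|f|^2$ with $\lambda=h+(1-\gamma)^2$. Fourier inversion gives

$$
\max_f\{2f_t-\mathcal E(f)\}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{h+|1-\gamma e^{\mathrm i\omega}|^2}=q(h).
$$

The maximizer $\psi$ decays geometrically on both sides of $t$. It satisfies $\psi\ge0$, $\ \psi_t=\mathcal E(\psi)=q(h)$ and $\sum_k\psi_k=1/\lambda$. Finally, since $h_i\to0$, formula (5) shows that for fixed $s>0$,

$$
q(h_i/s)/q(h_i)\ \text{ lies between }1\text{ and }\sqrt s,\text{ up to a factor }1+o(1).\tag{S.11}
$$

**Step 2: Lower bound on the variance.** Fix $s>1$ and take $s_t\equiv s$. Then $q_{it}\le q(h_i/s)$. By (5), (S.9) and (S.11), $F_t\preceq\{1+o(1)\}\sqrt s\,J$. Theorem 1(ii) gives $V(a)\ge s^{-1}\sum_ta_t^\top J^{-1}a_t$ w.h.p.

**Step 3: Upper bound on the variance.** Fix $s<1$. Let $\phi_k$ be the positive part of $\min\{1,k/\ell,(T+1-k)/\ell\}$, and take $s_t=s\phi_t^2$. Fix $i$ and $t$, and let $\psi$ be as above with $h=h_i/s$. Then $q(h)\asymp m$ and $\lambda\asymp m^{-2}$. Put

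$$
\kappa=\frac{\sum_k\phi_k\psi_k}{\sum_k\phi_k^2}\le\frac{Cm^2}T,\qquad\chi=\psi-\kappa\phi,\qquad f=\phi\chi.
$$

The sequence $f$ is admissible. We have $\kappa=o(m)$ and $\mathcal E(\kappa\phi)\le\kappa^2(2/\ell+\lambda T)=o(m)$. Thus $\chi_t$ and $\mathcal E(\chi)$ both equal $\{1+o(1)\}q(h)$.

Next, $h_{ik}f_k^2=h\chi_k^2$ for $1\le k\le T$, and $|\nabla f|\le|\nabla\chi|+|\chi|/\ell$. Therefore

$$
\mathcal E_i(f)^{1/2}\le\mathcal E(\chi)^{1/2}+|\chi|/\ell\le(1+Cm/\ell)\,\mathcal E(\chi)^{1/2}.
$$

It follows that $q_{it}\ge\{1-o(1)\}\phi_t^2q(h_i/s)$, uniformly in $i$ and $t$. Hence $F_t\succeq\{1-o(1)\}\phi_t^2\sqrt s\,J\succeq(1+\epsilon)\mathcal I_t$ for a fixed $\epsilon\in(0,1)$ and all large $n$.

To obtain the side conditions, consider all vectors $(s_t)$ with $s_t\ge s\phi_t^2$ and $F(\mathcal I)\succeq(1+\epsilon)\mathcal I$. This set is nonempty and closed, and it is bounded because $F\preceq EG$. Choose an element maximizing $\sum_ts_t$. For this element, $\lambda_{\min}(\mathcal I_t^{-1}F_t)=1+\epsilon$ for every $t$. Otherwise we could increase $s_t$ slightly, and the other constraints would still hold because $F$ is increasing.

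Now (S.10) and Theorem 1(i) give, w.h.p.,

$$
V(a)\le s^{-1}\sum_ta_t^\top J^{-1}a_t,\qquad G\succeq c\,\mathrm{diag}(\phi_t^2J).
$$

Here we used $\phi_t=1$ on $\mathcal T_\ell$. Letting $s\to1$ in Steps 2 and 3 proves (i). Part (iii) follows from the bound on $G$ with $s=1/2$, because $b=G^{-1}\mathsf X^\top\Delta$ satisfies $b^\top Gb\le|\Delta|^2$.

**Step 4: Asymptotic normality.** Let $\mathsf X_t$ denote the $d$ columns of time $t$, and let $P_{-t}$ be the projection orthogonal to the other columns. Put $O=P_{-t}\mathsf X_tJ^{-1/2}$. When $G$ is invertible,

$$
J^{1/2}(\hat\beta_t-\beta_t)=\sigma(O^\top O)^{-1}O^\top\varepsilon.
$$

By part (i) and polarization, $O^\top O\overset p\to I$. By Lyapunov's theorem, applied conditionally on the treatments, it suffices to show that the rows of $O$ satisfy $\sum_j|O_j|^4\overset p\to0$.

Take $s_t\equiv2$, and let $W_{-t}$ be $W$ without the columns of time $t$. The last sentence of Step 1 in the proof of Theorem 1 gives, w.h.p.,

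$$
P_{-t}\preceq(I+\Sigma^{1/2}W_{-t}W_{-t}^\top\Sigma^{1/2})^{-1}\preceq C\Sigma^{-1}.
$$

This event does not involve the treatments at time $t$. On it, (S.10) shows that $\sum_ih_iP_{-t}u_{it}u_{it}^\top P_{-t}$ has norm at most $C/n$. Its rank is at most $n$, so its diagonal entries $\tau_j$ satisfy $\sum_j\tau_j^2\le C/n$.

Given the treatments at other times, $O_j=\sum_i\zeta_{it}(P_{-t}u_{it})_jJ^{-1/2}Z_i$ is a sum of independent centered vectors with bounded $\zeta_{it}$. Its second moment is $\tau_j$, so its fourth moment is at most $C\tau_j^2$. Summing over $j$ proves (ii). $\square$

**Proof of Theorem 3.** Under an adaptive design, the assignment probabilities factor out of the likelihood. The posterior in the proof of Proposition 1 is therefore unchanged. There are finitely many treatment arrays, so it suffices to bound $T^{-1}\sum_tV(e_t)$ from below for each fixed array. Treating the $g_i$ as known can only reduce $V$.

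**Step 1: Forward and backward information.** Put $r=n-1$. After removing the time effects, the mean outcome is a vector $x_t\in\mathbb R^r$ with $x_t=\gamma x_{t-1}+a_t\beta_t$ and $x_0$ free. The centered treatment vector satisfies $|a_t|^2\le n/4$. If some $a_t=0$, then $V(e_t)=\infty$. Otherwise rescale each $a_t$ to unit length, which accounts for the factor $4/n$ in (6). Then

$$
1/V(e_t)=\min\Big\{\sum_{k=0}^T|x_k|^2:\beta_t=1\Big\}.
$$

Given $x_t=x$, let $x^\top B_tx$ be the minimum of $\sum_{k\ge t}|x_k|^2$, and let $x^\top B_t'x$ be the minimum of $\sum_{k\le t}|x_k|^2$. Write $B^a=B-Baa^\top B/(a^\top Ba)$. As in filtering with unknown inputs (Kitanidis, 1987),

$$
B_T=B_0'=I,\qquad B_{t-1}=I+\gamma^2B_t^{a_t},\qquad B_t'=I+\gamma^{-2}(B_{t-1}')^{a_t}.
$$

Put $b_t=a_t^\top B_ta_t$ and $b_t'=a_t^\top B'_{t-1}a_t$. Choosing $x_{t-1}=-ca_t$ gives $1/V(e_t)\le c^2b_t'+(1-\gamma c)^2b_t$. Minimizing over $c$ yields

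$$
V(e_t)\ge1/b_t+\gamma^2/b_t'.\tag{S.12}
$$

**Step 2: A potential function.** For $\rho>0$ with $\rho\ne1$, let $S_\rho(k)=(1-\rho^k)/(1-\rho)$. Its inverse is $\varphi(b)=\log(1-\kappa b)/\log\rho$, where $\kappa=1-\rho$. It satisfies $\varphi(1+\rho b)=1+\varphi(b)$.

Consider $T$ steps of the recursion $B\mapsto I+\rho B^a$, started at $I$, with arbitrary unit vectors $a$. By induction, $B\succeq I$ and $I-\kappa B\succ0$ throughout. With $b=a^\top Ba$, the matrix determinant lemma gives

$$
\frac{\det(I-\kappa B^a)}{\det(I-\kappa B)}=\frac{a^\top B(I-\kappa B)^{-1}a}{b}.
$$

Apply Jensen's inequality to $x\mapsto x/(1-\kappa x)$. The right side is at least $1/(1-\kappa b)$ when $\rho<1$, and at most $1/(1-\kappa b)$ when $\rho>1$. In both cases, taking logarithms and dividing by $\log\rho$ gives

$$
\mathrm{tr}\,\varphi(I+\rho B^a)\le r+\mathrm{tr}\,\varphi(B)-\varphi(b).
$$

Sum over the $T$ steps and use $B\succeq I$. The average of $\varphi(b)$ is then at most $r$. Since $1/S_\rho$ is convex and decreasing, the average of $1/b$ is at least $1/S_\rho(r)$. By continuity this also holds for $\rho=1$, with $S_1(r)=r$.

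Apply this bound with $\rho=\gamma^2$ and with $\rho=\gamma^{-2}$. By (S.12),

$$
\frac1T\sum_tV(e_t)\ge\frac1{S_{\gamma^2}(r)}+\frac{\gamma^2}{S_{\gamma^{-2}}(r)}=\frac{1+\gamma^{2r}}{S_{\gamma^2}(r)},
$$

which proves (6).

**Step 3: Attainment.** Let $H_1,\dots,H_r\in\{\pm1\}^n$ be the nonconstant columns, and assign $(1+H_j)/2$ when $t\equiv j\pmod r$. The series $n^{-1/2}H_j^\top Y_t$ is the sum of a constant, independent $N(0,\sigma^2)$ noise, and a signal. The signal decays at rate $\gamma$ and jumps by $\sqrt n\,\beta_t/2$ once every $r$ steps.

On each complete run between jumps, the signal is $\alpha\gamma^k$ for $0\le k<r$. If the constant is known, $\alpha$ is estimated with variance $\sigma^2/S_{\gamma^2}(r)$. The jump equals $\alpha_{\rm new}-\gamma^r\alpha_{\rm old}$, so $\beta_t$ is estimated with exactly the variance in (6).

If $\gamma=1$, the constant cancels from the jump. If $\gamma<1$, it can be estimated from the within-run residuals with variance $O(1/T)$, because $r\ge2$. At most $2r$ times involve an incomplete run, and their variances are bounded. By the Gauss–Markov theorem, $\hat\beta$ does at least as well as this linear unbiased estimator. $\square$

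**Proof of Theorem 4.**

**Step 1: The fitted values.** Project out the subject and time effects, and let $N=n(T+1)$. Write $y$ for the projected $Y-\hat\mu$, $\ \mathsf X(\lambda)$ for the projected design with decay $\lambda$, and $\vartheta=\mathsf X(\gamma)\beta$. Condition on the treatments and covariates.

The matrix $[\mathsf X(\lambda),\vartheta]$ has $dT+1$ columns, and its entries are polynomials in $\lambda$ of degree at most $T$. Outside a finite set of $\lambda$, the projection $\Pi(\lambda)$ onto its range has rational entries of degree $O(T^2)$. These entries are bounded by one. So $\Pi$ extends continuously to $[0,1]$, and its range still contains all the columns.

Each entry of $\Pi$ has $O(T^2)$ monotone pieces. The family $\{\Pi(\lambda)\}$ therefore has a $(1/N)$-net in operator norm of size at most $N^C$. For a fixed projection of rank $k$, we have $\Pr\{|\Pi\varepsilon|^2>C(k+x)\}\le e^{-x}$. Since $\log N\le CT$, a union bound gives $\sup_\lambda|\Pi(\lambda)\varepsilon|\le C\sqrt T$ w.h.p.

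Put $B=C\sigma\sqrt T+|\Delta|$, so that $B^2\le\tau$ w.h.p. when $C_1$ is large. For any $\vartheta'$ in the range of any $\mathsf X(\lambda)$,

$$
|y-\vartheta'|^2-|y-\vartheta|^2\ge|\vartheta'-\vartheta|^2-2B|\vartheta'-\vartheta|\ge-B^2.
$$

Thus $\mathrm{RSS}(\gamma)\le\inf\mathrm{RSS}+\tau$, and so $m(\hat\gamma)\ge m$. At the selected fit $\check\vartheta$, the left side is at most $\tau$. Hence

$$
\min(\gamma,\hat\gamma)\ge1-1/m,\qquad|\check\vartheta-\vartheta|^2\le9\tau.\tag{S.13}
$$

**Step 2: The design on short windows.** We use the small-ball method of Koltchinskii and Mendelson (2015). Fix a window $\mathcal W$ of consecutive times, a unit vector $b=(b_k)_{k\in\mathcal W}$ and a number $b_0$. Put

$$
\xi_i=\sum_{k\in\mathcal W}A_{ik}X_{ik}^\top b_k-b_0,\qquad S_i=\sum_{k\in\mathcal W}(X_{ik}^\top b_k)^2.
$$

Then $S_i\le C$ and $ES_i\ge c$, so $S_i\ge c/2$ with probability bounded away from zero. Given the covariates, Condition 1(c) implies $E\xi_i^2\ge cS_i$ and $E\xi_i^4\le C(E\xi_i^2)^2$. The Paley–Zygmund inequality gives $\Pr(|\xi_i|\ge c_0)\ge c_0$ for a constant $c_0>0$.

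As $(b,b_0)$ varies, these events are unions of two half-spaces and form a class of VC dimension $O(|\mathcal W|)$. The uniform deviation of their empirical frequencies is at most $C\{(|\mathcal W|+x)/n\}^{1/2}$ with probability $1-e^{-x}$. Take $x=cn$ and use $\log T=o(n)$. Then w.h.p., for all windows of length at most $c_1n$ and all $b$ and $b_0$,

$$
\sum_i\Big(\sum_{k\in\mathcal W}A_{ik}X_{ik}^\top b_k-b_0\Big)^2\ge cn\sum_{k\in\mathcal W}|b_k|^2.\tag{S.14}
$$

**Step 3: From fitted values to effects.** Let $\ell=\max(1,\lfloor c_2m\rfloor)$ for a small constant $c_2$. For each of the three values $\lambda=1,\gamma,\hat\gamma$, define

$$
\varphi_\lambda^+(x)=\frac{\sum_{j=0}^{\ell-1}x^j}{\sum_{j=0}^{\ell-1}\lambda^j},\qquad\varphi_\lambda^-(x)=\frac{\sum_{j=1}^{\ell}x^{-j}}{\sum_{j=1}^{\ell}\lambda^{-j}}.
$$

Put $\omega^\pm=1-\prod_\lambda(1-\varphi_\lambda^\pm)$. By (S.13), all coefficients of $\varphi_\lambda^\pm$ are at most $e/\ell$. By Young's inequality, the coefficients $\omega_j$ of $\omega^+-\omega^-$ satisfy $\sum_j\omega_j^2\le C/\ell$. They vanish for $|j|>3\ell$. The polynomial $\omega^+$ has only nonnegative powers, $\omega^-$ has only negative powers, and $\omega^\pm(\lambda)=1$. Therefore, for each of the three values,

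$$
\sum_j\omega_j\lambda^j=0,\qquad\sum_{j\ge0}\omega_j\lambda^j=1.\tag{S.15}
$$

Split $\mathcal T_{T/4}$ into consecutive blocks of length $\ell$, the last possibly shorter. Extend each block by $3\ell$ on both sides to form a window $\mathcal W$. Let $P_{\mathcal W}$ restrict a sequence to $\mathcal W$ and project it orthogonally to the sequences $1$, $\gamma^t$ and $\hat\gamma^t$. This removes the subject effect and the contribution of all treatments before the window. Thus

$$
P_{\mathcal W}(\check\vartheta_i-\vartheta_i)=\sum_{k\in\mathcal W}A_{ik}B_kX_{ik}-B_0,
$$

where $B_0$ is a vector that does not depend on $i$, and

$$
B_k=P_{\mathcal W}\big[1\{t\ge k\}(\hat\gamma^{t-k}\check\beta_k-\gamma^{t-k}\beta_k)^\top\big]_t.
$$

Applying (S.14) to each coordinate gives

$$
\sum_i\sum_{t\in\mathcal W}(\check\vartheta_{it}-\vartheta_{it})^2\ge cn\sum_{k\in\mathcal W}\|B_k\|_F^2.
$$

For $k$ in the original block, (S.15) shows that the row vector $(\omega_{t-k})_{t\in\mathcal W}$ multiplied by $B_k$ equals $(\check\beta_k-\beta_k)^\top$. Hence $\|B_k\|_F^2\ge c\ell|\check\beta_k-\beta_k|^2$. Each time belongs to at most eight windows. Summing over the windows and using (S.13) gives $nmT\mathcal L(\check\beta)\le C\tau$, which is (i).

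**Step 4: The lower bound.** Put $z=1/(nm)$ and $k=|\mathcal T_{T/4}|$, so that $k\ge T/3$ for large $T$. Give the first coordinates of $\beta_t$, $t\in\mathcal T_{T/4}$, independent $N(0,z\sigma^2)$ priors, and set all other coordinates to zero. Let $L_0=(\gamma^{t-j}1\{t\ge j\})_{1\le t,j\le T}$ and $D_i=\mathrm{diag}(A_{i1},\dots,A_{iT})$.

Under any design, the posterior is normal with covariance $z\sigma^2(I+zG_0)^{-1}$, where $G_0$ is a principal submatrix of $\sum_iD_iL_0^\top L_0D_i$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, and $D_i^2\preceq I$. Therefore

$$
\log\det(I+zG_0)\le n\log\det(I+zL_0L_0^\top)=n\sum_{t=1}^T\log(1+p_t'),
$$

where $p_1'=z$ and $p_{t+1}'=z+\gamma^2p_t'/(1+p_t')$ are the scalar Kalman prediction variances. By induction,

$$
p_t'\le z+\sqrt z\qquad\text{and}\qquad p_t'\le z\min\{T,(1-\gamma)^{-1}\}.
$$

Use the first bound if $m=n$ and the second otherwise. In both cases $p_t'\le2/n$, so $\log\det(I+zG_0)\le2T\le6k$.

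A ball of radius $\sigma\sqrt{ckz}$ in $\mathbb R^k$ has volume at most $(2\pi ecz\sigma^2)^{k/2}$. Multiplying by the maximum of the posterior density shows that its posterior mass is at most $(e^7c)^{k/2}$. For $c=e^{-8}$ this tends to zero, whatever the center of the ball. This step uses only $T\to\infty$, which proves (ii). $\square$
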